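# Joint Source–Channel Codes at the Shannon Limit: A Digital Message and a Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a stable form of the Hammersley–Clifford theorem. Take two random vectors over finite alphabets, with lengths of order $N$. Suppose that each, given the other, is within relative entropy $o(N)$ of a product law whose letter probabilities are bounded away from zero. Then the vectors share a discrete message, up to $o(N)$ nats, and given this message both conditional laws are, to the same accuracy, those of one restricted Boltzmann machine with summable couplings.

We apply this to a memoryless source and a strictly positive memoryless channel, with finite alphabets and a finite distortion measure, when the Shannon limit lies strictly between the minimal and the zero-rate distortion. Up to $o(N)$ letters, every code sequence attaining the limit consists of a digital message and a letter-by-letter map on a bounded-degree graph chosen by that message. Each edge must satisfy a finite condition that matches the source and channel temperatures. All optimal codes are purely digital if and only if this condition has no nonzero solution.

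## 1. Introduction

We begin with two questions, one from physics and one from communication.

In the first, two spin systems $S$ and $Y$ are in contact. When either is held fixed, the spins of the other are independent. If this holds exactly and all configurations are possible, the Hammersley–Clifford theorem [2] says that the energy is bilinear:
$$P(s,y)\propto\exp\{h\cdot s+k\cdot y+s^{\mathsf T}Jy\}.$$
Such a law is called a restricted Boltzmann machine. Thermodynamic measurements, however, verify independence only up to a subextensive amount of entropy. What survives of the theorem?

In the second, a source vector $S$ is encoded, sent over a memoryless channel, and reconstructed from the output $Y$. Shannon's limit can be attained by compressing the source into a message and protecting the message with a channel code. For special pairs it can also be attained without coding [7], or by hybrids of the two methods [8]–[10]. Are there any other ways to attain it?

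The first question contains the second. The channel makes $Y$ a product given $S$. Optimality makes $S$ a product given $Y$, but only up to $o(N)$ nats.

Our results are as follows. All concern finite alphabets.

1. If both conditional laws are within $o(N)$ of uniformly positive product laws, then they come from one Boltzmann machine, selected by a message that both vectors essentially determine (Theorem 1). The message may have entropy of order $N$. It has no counterpart in the exact theorem.
2. For positive channels and non-extreme distortion levels, every optimal code is a hybrid of a digital message and a bounded-degree local map, up to $o(N)$ letters (Theorem 2).
3. Under the same assumptions, a finite test decides whether separation is the *only* way to attain the limit (Theorem 3).

The starting point is Merhav's paper [1]. It treats the posterior of a typical random code as a Gibbs measure, in which the source and the channel share energy like two bodies at a common temperature. There, the common temperature can always be arranged by a choice of units. Here we treat arbitrary optimal codes, and equality of temperatures becomes a constraint: the source and the channel can interact outside the digital message only if their energy differences agree.

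Several other lines of work are close. Exact compatibility of conditional laws is classical [2], [3], and [6] gives a local, small-noise approximation for Gaussian conditionals. Austin [5] decomposes nearly independent or low-complexity measures into mixtures of near-product measures. In our problem the mutual information is extensive and the components still interact. Our message is common information in the sense of Gács and Körner [4], with $o(N)$ slack.

On the coding side, Gastpar, Rimoldi and Vetterli [7] characterize optimal single-letter codes. Our edge condition is their matching condition with the source marginal left free. Empirical distributions of good codes are studied in [11], [12]. The bounds of [13], [14] constrain the distortions that one code achieves on two channels. To our knowledge, none of these works determines the form of a general optimal code.

Section 2 fixes notation and Section 3 collects standard tools. Section 4 states and proves the main theorem. Section 5 applies it to coding, and Section 6 decides when separation is necessary.

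## 2. Notation Conventions

Logarithms are natural and $\mathrm{KL}$ denotes relative entropy. We write $S\in\mathcal S^N$ and $Y\in\mathcal Y^n$, with $N\to\infty$ and $n/N\to\lambda\in(0,\infty)$. Hamming distance is $d_H$.

Letters are identified with unit vectors. Thus $S$, like any list of $N$ laws on $\mathcal S$, is a vector with $N$ blocks. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. For random vectors or matrices, $V\approx V'$ means that the expected squared Euclidean or Frobenius norm of $V-V'$ is $o(N)$.

A coupling matrix $J$ has $N\times n$ blocks $J_{ij}\in\mathbb R^{\mathcal S\times\mathcal Y}$. Its *row sums* are $\sum_j\|J_{ij}\|$ and its *column sums* are $\sum_i\|J_{ij}\|$. To *center* a block is to project it orthogonally so as to remove all terms of the form $a(s)+b(y)$.

The *field* of a positive law is the vector of its log-probabilities minus their average. On laws with entries bounded away from zero, the passage between laws and fields is Lipschitz in both directions.

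The letter $c$ denotes positive constants independent of $N$. The symbol $\omega(\delta)$ denotes bounded functions, independent of $N$, that tend to zero with $\delta$. Both may change from line to line. Terms $o(N)$ may depend on parameters that are held fixed.

## 3. Background

The exact theorem has a short proof. Consider the mixed difference of $\log P(s,y)$ in the letters $s_i$ and $y_j$. Computed from $P(s|y)$, it does not depend on the other source letters. Computed from $P(y|s)$, it does not depend on the other output letters. It is therefore a constant $J_{ij}$.

This proof changes one letter at a time, and an error of $o(N)$ nats can alter the effect of every such change. We shall instead resample small positive fractions of the letters, using the following tools. Each may be applied conditionally.

**(T1)** If $\Pi$ is a product law on $m$ letters, then $\sum_i|P_i-\Pi_i|^2\le2\,\mathrm{KL}(P\|\Pi)$. Moreover, $P$ and $\Pi$ can be coupled with expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(P\|\Pi)/2}$ (Marton [15]).

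**(T2)** For a law $\Pi_\Gamma$ that depends only on $\Gamma$,
$$\mathbb E\,\mathrm{KL}(P_{S|\Gamma,A}\|\Pi_\Gamma)=\mathbb E\,\mathrm{KL}(P_{S|\Gamma}\|\Pi_\Gamma)+I(S;A|\Gamma).$$
If $A$ is a word of length $O(N)$ within expected Hamming distance $\gamma N$ of a function of $\Gamma$, then $H(A|\Gamma)\le\omega(\gamma)N$ by Fano's inequality.

**(T3)** Let $Z=\sqrt\eta\,v+\xi$, where $\xi$ is standard Gaussian and independent of $(v,\Gamma)$. The I–MMSE identity [16] gives
$$\tfrac\eta2\,\mathrm{mmse}(v|\Gamma,Z)\le I(v;Z|\Gamma)\le\tfrac\eta2\,\mathrm{mmse}(v|\Gamma).$$

**(T4)** For any finite-valued $(S,U)$, one can write $U=u(S,\Theta)$ with $\Theta$ independent of $S$ and $H(U|\Theta)\le I(U;S)+O(\log(I(U;S)+2))$ (Li and El Gamal [17]).

**(T5)** Suppose $Y^\circ$ has independent letters with all probabilities at least $\kappa$, and each block of $\Delta$ annihilates the all-ones vector. Then
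$$\kappa\|\Delta\|^2\le\mathbb E|\Delta(Y^\circ-\mathbb EY^\circ)|^2\le\|\Delta\|^2 .$$

**(T6)** By Schur's test, $\|J\|_{\rm op}^2$ is at most the largest row sum times the largest column sum.

Let $\Delta^{[L]}$ be $\Delta$ with its singular values capped at $L$. It is the nearest matrix to $\Delta$ of operator norm at most $L$, and it equals $\Xi\Delta$ for some $\Xi$ with $\|\Xi\|_{\rm op}\le1$. Call a sequence of random matrices *tame* if
$$\lim_{L\to\infty}\limsup_N \mathbb E\|\Delta-\Delta^{[L]}\|^2/N=0 .$$
By the nearest-point property, tameness is preserved by sums, by $\approx$, and by multiplication by matrices of bounded operator norm.

## 4. Formulation, Main Result and Discussion

Let $(S,Y)$ have law $P$, which depends on $N$. We make one assumption.

**Assumption A.** There are $\kappa>0$ and product kernels $F(s|y)=\prod_iF_i(s_i|y)$ and $G(y|s)=\prod_jG_j(y_j|s)$, with all $F_i,G_j\ge\kappa$, such that
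$$\mathbb E\,\mathrm{KL}(P_{S|Y}\|F(\cdot|Y))+\mathbb E\,\mathrm{KL}(P_{Y|S}\|G(\cdot|S))=o(N).\tag{1}$$

Nothing is assumed about how $F_i$ depends on $y$ or how $G_j$ depends on $s$. We write $F(Y)$ and $G(S)$ for the lists of letter laws, and $f(Y)$ and $g(S)$ for the lists of their fields.

**Theorem 1.** *Under Assumption A there is a function $M=M(S)$ with $H(M|Y)=o(N)$, and there are $h,k,J$ depending only on $M$, such that*
$$f(Y)\approx h+JY,\qquad g(S)\approx k+J^{\mathsf T}S.\tag{2}$$
*The blocks of $h$ and $k$, and the row and column sums of $J$, are bounded uniformly in $N$ and $M$. Consequently, the Boltzmann machine $Q_M(s,y)\propto\exp\{h\cdot s+k\cdot y+s^{\mathsf T}Jy\}$ satisfies*
$$\mathbb E\,\mathrm{KL}(P_{S|Y,M}\|Q_M(\cdot|Y))+\mathbb E\,\mathrm{KL}(P_{Y|S,M}\|Q_M(\cdot|S))=o(N).\tag{3}$$

We first show that two independent observations of $S$ add their fields. This forces $f$ to be affine in $Y$ once $S$ is given. We then show that the slope is known to both sides, and that it is the transpose of the slope of $g$.

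Assumption A is symmetric in $S$ and $Y$, so Lemmas 1–5 have mirror images, which we use freely.

### 4.1 Continuity

**Lemma 1.** *Let $(S,Y)$ and $(S',Y')$ both have law $P$, and let $\mathbb Ed_H(S,S')+\mathbb Ed_H(Y,Y')\le\gamma N$. Then*
$$\mathbb E|f(Y)-f(Y')|^2+\mathbb E|g(S)-g(S')|^2\le\omega(\gamma)N+o(N).$$

*Proof.* By (T2), $\mathbb E\,\mathrm{KL}(P_{S|Y,Y'}\|F(\cdot|Y))\le H(Y'|Y)+o(N)\le\omega(\gamma)N+o(N)$. By (T1), a bound of the same form holds for the mean square distance between $\mathbb E[S|Y,Y']$ and $F(Y)$. Likewise it holds for $\mathbb E[S'|Y,Y']$ and $F(Y')$. Since $\mathbb E|S-S'|^2\le2\gamma N$, the claim for $f$ follows. The claim for $g$ is its mirror image. $\square$

The $o(N)$ term here is a constant multiple of the left side of (1). In particular it is uniform over couplings.

**Lemma 2.** *Let $\Gamma$ and $A$ be jointly distributed with $(S,Y)$. Suppose that $S$ is within expected Hamming distance $\gamma N$ of a function of $\Gamma$. Suppose also that $\mathbb E\,\mathrm{KL}(P_{Y|\Gamma,A}\|\Pi_\Gamma)\le\gamma N$ for a product law $\Pi_\Gamma$ depending only on $\Gamma$. Then*
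$$\mathbb E\big|\mathbb E[f(Y)|\Gamma,A]-\mathbb E[f(Y)|\Gamma]\big|^2\le\omega(\gamma)N+o(N),$$
*and the same holds with $F$ in place of $f$.*

*Proof.* Given $(\Gamma,A)$, use (T1) to couple $Y$ with $Y^\circ\sim\Pi_\Gamma$. By (T2), $P_{Y|\Gamma}$ is also within $\gamma N$ of $\Pi_\Gamma$ on average. So we can couple $Y^\circ$ with $Y'\sim P_{Y|\Gamma}$, through a kernel that does not use $A$. Draw $S'$ from $P_{S|\Gamma,Y}(\cdot|\Gamma,Y')$.

Then $(\Gamma,S',Y')$ has the law of $(\Gamma,S,Y)$, and $Y'$ is independent of $A$ given $\Gamma$. Also $\mathbb Ed_H(S,S')\le2\gamma N$ and $\mathbb Ed_H(Y,Y')\le c\sqrt\gamma N$. Apply Lemma 1 and take conditional expectations given $(\Gamma,A)$. $\square$

### 4.2 Two observations

**Lemma 3.** *Fix $\delta\in(0,1/2)$. Let $Y,Y'$ be conditionally independent copies given $S$, and let $T$ be an independent uniform subset of $\{1,\dots,N\}$ of size $m=\lfloor\delta N\rfloor$. There is a variable $\Gamma$, generated from $(S,T)$ with fresh randomness and containing $(T,S_{T^c})$, and there are $\Gamma$-measurable laws $\pi_i\ge\kappa$, such that the laws*
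$$q_i(a)\propto F_i(a|Y)F_i(a|Y')/\pi_i(a)$$
*satisfy*
$$\mathbb E\,\mathrm{KL}\Big(P_{S_T|\Gamma,Y,Y'}\,\Big\|\prod_{i\in T}q_i\Big)\le\omega(\delta)m+o(N).$$

Note that $q_i\ge\kappa^3$.

*Proof.* **Step 1: a weak side observation.** This step is a form of the pinning method [18]. Resample $S_T$ given $(T,S_{T^c},Y)$ and apply Lemma 1. This gives
$$\mathrm{mmse}(g(S)|T,S_{T^c},Y)\le\zeta^2N+o(N),$$
where $\zeta=\zeta(\delta)>0$ tends to zero with $\delta$. Put $\eta=\delta/\zeta$ and $Z=\sqrt\eta\,g(S)+\xi$. List $T$ in random order as $i_1,\dots,i_m$, and let $\Gamma=(i_1,\dots,i_m,S_{T^c},Z)$.

By (T3), $I(S;Z|T,S_{T^c},Y)\le\zeta\delta N/2+o(N)$. Hence (1), the chain rule and (T2) give
$$\mathbb E\,\mathrm{KL}\Big(P_{S_T|\Gamma,Y}\,\Big\|\prod_{i\in T}F_i(\cdot|Y)\Big)\le\omega(\delta)m+o(N).\tag{4}$$

**Step 2: the fields in $T$ do not predict one another.** Let $\widehat F_i$ be the nearest point to $F_i(\cdot|Y)$ in a $\delta$-net of the laws with entries at least $\kappa$. Put $A_t=(\widehat F_{i_r})_{r<t}$, so that $H(A_t)\le c\,\delta\log(1/\delta)N$.

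Let $\Gamma_t$ consist of $Z$, the indices $(i_r)_{r\ne t}$, and the source letters outside these indices. The missing letters have entropy at most $m\log|\mathcal S|$, so (T3) gives $\mathrm{mmse}(g(S)|\Gamma_t)\le c\zeta N$. For $\Pi=\prod_j\mathbb E[G_j(\cdot|S)|\Gamma_t]$, it follows from (1), (T2) and $G_j\ge\kappa$ that
$$\mathbb E\,\mathrm{KL}(P_{Y|\Gamma_t,A_t}\|\Pi)\le\mathbb E\,\mathrm{KL}(P_{Y|S}\|\Pi)+H(A_t)\le\omega(\delta)N+o(N).$$
Thus Lemma 2 applies to $(\Gamma_t,A_t)$.

Given $(\Gamma_t,S,Y)$, the index $i=i_t$ is uniform on at least $N/2$ positions. Also $(\Gamma_t,i)$ is equivalent to $(\Gamma,S_i)$. Writing $F_i=F_i(\cdot|Y)$, we obtain, uniformly in $t$,
$$\mathbb E\big|\mathbb E[F_i|\Gamma,S_i,A_t]-\mathbb E[F_i|\Gamma,S_i]\big|^2\le\omega(\delta)+o(1).\tag{5}$$

Let $\Lambda_i$ be the stochastic matrix with rows $\mathbb E[F_i|\Gamma,S_i=a]$, taking a uniform row if the event is null. Its entries are at least $\kappa$. Let $\pi_i$ be its stationary law. Put
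$$p_t=P_{S_i|\Gamma,A_t},\qquad p'_t=\mathbb E[F_i|\Gamma,A_t].$$
By (5), $p'_t$ is close to $p_t\Lambda_i$ in mean square. By (4) and (T1), $p'_t$ is close to $p_t$ on average over $t$. Since $\Lambda_i$ contracts differences of laws in $\ell^1$ by the factor $1-|\mathcal S|\kappa$, we have $|p_t-\pi_i|\le c\,|p_t-p_t\Lambda_i|$. Therefore
$$\sum_t\mathbb E\big|\mathbb E[\widehat F_{i_t}|\Gamma,A_t]-\pi_{i_t}\big|\le\omega(\delta)m+o(N).\tag{6}$$

**Step 3: entropy balance.** Put $F_i'=F_i(\cdot|Y')$ and $\langle u,v\rangle_i=\sum_au(a)v(a)/\pi_i(a)$. The normalizer of $q_i$ is $\langle F_i,F_i'\rangle_i$, and $\langle\pi_i,F_i'\rangle_i=1$.

For $i=i_t$, tilt the law of $\widehat F_i$ given $(\Gamma,A_t)$ by the factor $\langle\widehat F_i,F_i'\rangle_i$. Using the tilted law as a test kernel gives
$$I(\widehat F_i;Y'|\Gamma,A_t)\ge\mathbb E\log\frac{\langle\widehat F_i,F_i'\rangle_i}{\langle\mathbb E[\widehat F_i|\Gamma,A_t],F_i'\rangle_i}.$$
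Summing over $t$, and using the chain rule and (6),
$$I(Y;Y'|\Gamma)\ge\mathbb E\sum_{i\in T}\log\langle F_i,F_i'\rangle_i-\omega(\delta)m-o(N).\tag{7}$$
Since $Y$ and $Y'$ are independent given $(\Gamma,S_T)$,
$$H(S_T|\Gamma,Y,Y')=2H(S_T|\Gamma,Y)-H(S_T|\Gamma)+I(Y;Y'|\Gamma).$$
Bound the first term by (4) and the last by (7), and use $H(S_T|\Gamma)\le-\mathbb E\sum_{i\in T}\log\pi_i(S_i)$. The result is
$$H(S_T|\Gamma,Y,Y')\ge-\mathbb E\sum_{i\in T}\log q_i(S_i)-\omega(\delta)m-o(N),$$
which is the claim. $\square$

### 4.3 Linearity

A *surrogate* for $Y$ is a variable $Y^\circ$ whose law given $S$ is exactly $G(\cdot|S)$ and which satisfies $\mathbb Ed_H(Y,Y^\circ)=o(N)$. Surrogates exist by (1) and (T1). Put $\bar f(S)=\mathbb E[f(Y)|S]$.

**Lemma 4.** *There is a matrix $J(S)$, with centered blocks and row sums at most $c$, such that every surrogate satisfies*
$$f(Y)\approx\bar f(S)+J(S)\,(Y^\circ-G(S)).\tag{8}$$
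*If $J^L$ is obtained by setting to zero the block columns whose sum exceeds $L$, then*
$$\lim_{L\to\infty}\limsup_N\mathbb E\|J-J^L\|^2/N=0.\tag{9}$$
*In particular, $J(S)$ is tame.*

*Proof.* Fix one surrogate. Call the corresponding law of $Y$ given $(S,Y^\circ)$ the *return kernel*, and let $\varphi(S,Y^\circ)$ be the mean of $f(Y)$ under it.

Given any surrogate $Y^\circ$, draw a new output $Y_1$ from the return kernel. Then $(S,Y_1)$ has law $P$ and $\mathbb Ed_H(Y,Y_1)=o(N)$. Lemma 1 gives $f(Y)\approx f(Y_1)$, and averaging over $Y_1$ gives
$$f(Y)\approx\varphi(S,Y^\circ).\tag{10}$$

**Step 1: exchanging letters.** We use a test of additivity of the kind studied in [19]. Take conditionally independent pairs $(Y,Y^\circ)$ and $(Y',Y'^\circ)$ given $S$. Exchange the letters of the two surrogates on an independent, uniformly random set $\Sigma$ of positions. Call the results $\tilde Y^\circ,\tilde Y'^\circ$, and draw $\tilde Y,\tilde Y'$ from them by the return kernel.

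Given $(S,\Sigma)$, both $(Y,Y')$ and $(\tilde Y,\tilde Y')$ are pairs of independent outputs. Each pair is within expected Hamming distance $o(N)$ of the $\Sigma$-exchange of the other.

Generate $\Gamma$ as in Lemma 3. By that lemma and (T2), the law of $S_T$ given $(\Gamma,\Sigma,Y,Y',\tilde Y,\tilde Y')$ is within $\omega(\delta)m+o(N)$ of the product $\prod q_i$ formed from either pair. Apply (T1) and pass to fields. The laws $\pi_i$ cancel, and we get
$$\mathbb E\sum_{i\in T}|f_i(Y)+f_i(Y')-f_i(\tilde Y)-f_i(\tilde Y')|^2\le\omega(\delta)m+o(N).$$
The set $T$ is independent of the summands, and $\delta$ is arbitrary. Together with (10), and suppressing $S$, this gives
$$\varphi(Y^\circ)+\varphi(Y'^\circ)-\varphi(\tilde Y^\circ)-\varphi(\tilde Y'^\circ)\approx0.\tag{11}$$

Given $S$, expand $\varphi=\sum_E\varphi_E$ in its Hoeffding decomposition, over sets $E$ of positions. If $\Sigma$ does not split $E$, the four terms indexed by $E$ in (11) cancel. Otherwise they are orthogonal. Terms with different $E$ are also orthogonal. So the mean square of (11) is at least $2\sum_{|E|\ge2}\mathbb E|\varphi_E|^2$.

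Only the constant and linear parts of $\varphi$ therefore survive. This proves (8) for some $J(S)$ with centered blocks. Bessel's inequality and (T5) give $\sum_j\|J_{ij}\|^2\le c$ for every $i$.

**Step 2: summable rows.** Fix $S$ and $i$. Let $\eta_i$ be the conditional $L^2$ distance between block $i$ of the right side of (8) and a fixed ball containing all fields. Then $\mathbb E\sum_i\eta_i^2=o(N)$. We claim that there is a set $E$ of columns with
$$\sum_{j\in E}\|J_{ij}\|\le c,\qquad\sum_{j\notin E}\|J_{ij}\|^2\le\omega(\eta_i).$$

If $\eta_i\ge1$, take $E$ empty. Otherwise let $E$ index the $r=\lfloor\log\eta_i/\log\kappa\rfloor$ largest blocks, or all blocks if $r>n$. Fix the letters outside $E$ so that the conditional mean square distance to the ball is at most $\eta_i^2$. Every configuration on $E$ has probability at least $\eta_i$, so every configuration gives a point within distance 1 of the ball. The range of each coordinate of $\sum_{j\in E}J_{ij}Y_j^\circ$ is the sum of the ranges of its terms. This proves the first inequality.

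The remaining blocks have norm at most $c/r$. Suppose that their squared norms did not sum to $o(1)$ as $\eta_i\to0$. By the Lindeberg theorem, some coordinate of their sum would then converge, after centering and along a subsequence, to a nondegenerate Gaussian. But fixing the letters in $E$ shows that this coordinate is within $L^2$ distance $\eta_i$ of an interval of bounded length. This contradiction proves the claim.

Delete the blocks outside $E$ in each row. The change is $\approx0$, so (8) persists by (T5).

**Step 3: heavy columns.** At most $cN/L$ columns have sum exceeding $L$. Let $A$ consist of the letters of $Y^\circ$ in those columns, so that $H(A|S)\le cN/L$. Apply Lemma 2 with $\Gamma=S$, and condition (8) on $(S,A)$. This gives
$$\mathbb E|(J-J^L)(Y^\circ-G(S))|^2\le\omega(1/L)N+o(N).$$
Now (T5) gives (9), and (T6) gives tameness. $\square$

**Lemma 5.** $J(S)\approx\mathbb E[J(S)|Y]$.

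*Proof.* Let $L_N\to\infty$ so slowly that $L_N\mathbb Ed_H(Y,Y^\circ)=o(N)$, and put $J'=J^{L_N}$. Then $J'\approx J$ by (9), and $J'Y^\circ\approx J'Y$ by (T6). Hence $f(Y)-J'(S)Y$ is approximately a function of $S$.

Let $S,S'$ be conditionally independent copies given $Y$, and put $\Delta=J'(S)-J'(S')$. Subtracting the two relations gives $\Delta Y\approx w$, for a function $w$ of $(S,S')$. For fixed $L$, write $\Delta^{[L]}=\Xi\Delta$. Then $\Delta^{[L]}Y\approx\Xi w$.

Apply the mirror image of Lemma 3, with $T\subset\{1,\dots,n\}$. By (T1), given $(\Gamma,S,S')$ we can replace $Y_T$ by independent letters with probabilities at least $\kappa^3$, changing $\omega(\delta)|T|+o(N)$ letters on average. Call the resulting word $Y^*$. Since $T$ is independent of $(S,S')$, (T5) gives
$$\kappa^3\frac{|T|}{n}\,\mathbb E\|\Delta^{[L]}\|^2\le\mathbb E|\Delta^{[L]}Y^*-\Xi w|^2\le L^2\omega(\delta)|T|+o(N).$$
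Divide by $|T|$, let $N\to\infty$, and then let $\delta\to0$. We find that $\Delta^{[L]}\approx0$ for every $L$. Since $\Delta$ is tame, $\Delta\approx0$. Thus $J(S)\approx J(S')$, which is equivalent to the claim. $\square$

### 4.4 The common variable and reciprocity

Call a finite-valued variable $U$ *admissible* if $U-S-Y$ is a Markov chain and $I(U;S|Y)=o(N)$. By (T2), relation (1) remains true when both conditional laws are also conditioned on an admissible $U$. The next lemma uses a long chain of resamplings, a familiar device in the study of common information [20].

**Lemma 6.** *Let $U$ be admissible, and let $V(U,S)\approx V'(U,Y)$. Then there is an admissible $(U,S^0)$, with the same law as $(U,S)$, such that $V(U,S)\approx V(U,S^0)$.*

*Proof.* Given $U$, run the stationary chain $S^0,Y^0,S^1,Y^1,\dots$ that alternates between the two conditional laws. By data processing,
$$N\log|\mathcal S|\ge I(S^0;S^t|U)\ge I(S^0;Y^t|U)\ge I(S^0;S^{t+1}|U).$$
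So for any $\tau$ there is a $t<\tau$ with
$$I(S^0;S^t|Y^t,U)=I(S^0;S^t|U)-I(S^0;Y^t|U)\le N\log|\mathcal S|/\tau .$$
Identify $(S,Y)$ with $(S^t,Y^t)$. The $L^2$ distance between $V(U,S^t)$ and $V(U,S^0)$ is at most $2\tau$ times that between $V(U,S)$ and $V'(U,Y)$. Let $\tau\to\infty$ slowly enough. $\square$

The mirror images of Lemmas 4 and 5 give a slope $K(Y)$ for $g$. It has bounded column sums and satisfies $K(Y)\approx\mathbb E[K(Y)|S]$. Apply Lemma 6, starting from a constant $U$, to the pair $(J(S),\mathbb E[K(Y)|S])$.

We obtain an admissible $U$ and tame, $U$-measurable matrices $J\approx J(S)$ and $K\approx K(Y)$. Their blocks are centered. The row sums of $J$ and the column sums of $K$ are at most $c$.

Use (T1) to choose surrogates $Y^\circ$ and $S^\circ$ that have their product laws given $(S,U)$ and $(Y,U)$, respectively. With $\bar g(Y)=\mathbb E[g(S)|Y]$, Lemma 4 and (T5) give
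$$f(Y)\approx\bar f(S)+J(Y^\circ-G(S)),\qquad g(S)\approx\bar g(Y)+K^{\mathsf T}(S^\circ-F(Y)).\tag{12}$$

**Lemma 7.** $J\approx K$.

*Proof.* Fix $a,a'\in\mathcal S$ and $b,b'\in\mathcal Y$. Define the $N\times n$ matrix
$$\widehat J_{ij}=J_{ij}(a,b)-J_{ij}(a',b)-J_{ij}(a,b')+J_{ij}(a',b'),$$
and define $\widehat K$ in the same way. Put
$$u_i=1\{S_i=a'\}\frac{F_i(a|Y)}{F_i(a'|Y)},\qquad v_j=1\{Y_j=b'\}\frac{G_j(b|S)}{G_j(b'|S)}.$$
Let $\theta$ be the right side of the first relation in (12), and put $u_i^\circ=1\{S_i=a'\}e^{\theta_i(a)-\theta_i(a')}$. Define $v^\circ$ by replacing $Y$ with $Y^\circ$ in $v$. All entries are bounded, $u^\circ\approx u$, and $v^\circ\approx v$.

For any $U$-measurable matrix $\Phi$ with $\|\Phi\|_{\rm op}\le L$,
$$\begin{aligned}
\mathbb E\sum_{ij}\Phi_{ij}1\{S_i=a,Y_j=b\}
&=\mathbb E\sum_{ij}\Phi_{ij}u_i1\{Y_j=b\}+o(N)\\
&=\mathbb E\sum_{ij}\Phi_{ij}u_i^\circ1\{Y_j^\circ=b\}+o(N)\\
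&=\mathbb E\sum_{ij}\Phi_{ij}e^{\widehat J_{ij}}u_i^\circ v_j^\circ+o(N)\\
&=\mathbb E\sum_{ij}\Phi_{ij}e^{\widehat J_{ij}}u_iv_j+o(N).
\end{aligned}$$
The first line follows by conditioning on $(Y,U)$, since $\mathbb E[S|Y,U]\approx F(Y)$. The second uses the bound on $\|\Phi\|_{\rm op}$.

The passage to the third line is exact. Given $(S,U)$, changing $Y_j^\circ$ from $b'$ to $b$ multiplies the probability by $G_j(b|S)/G_j(b'|S)$ and multiplies $u_i^\circ$ by $e^{\widehat J_{ij}}$.

For the fourth line, write $e^{\widehat J_{ij}}=1+O(\|J_{ij}\|)$. The term 1 is handled by the operator norm. By the row bound and Cauchy–Schwarz, the remaining error is at most
$$cL\,\mathbb E\Big[\sum_i|u_i^\circ-u_i|+|v^\circ-v|\,\|J\|\Big]=o(N).$$

The mirror calculation gives the same identity with $\widehat K$ in place of $\widehat J$. Therefore
$$\mathbb E\sum_{ij}\Phi_{ij}\big(e^{\widehat J_{ij}}-e^{\widehat K_{ij}}\big)u_iv_j=o(N).$$
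Take $\Phi=(\widehat J-\widehat K)^{[L]}$. Tameness and Cauchy–Schwarz allow us to remove the cap by letting $L\to\infty$. Every summand is then nonnegative, and we obtain
$$\mathbb E\sum_{ij}(\widehat J_{ij}-\widehat K_{ij})^2\,1\{S_i=a',Y_j=b'\}=o(N).$$
For fixed $(a',b')$, centering the matrix $(a,b)\mapsto\widehat J_{ij}-\widehat K_{ij}$ gives $J_{ij}-K_{ij}$. Centering does not increase the norm. Summing over all four letters yields $\mathbb E\|J-K\|^2=o(N)$. $\square$

### 4.5 Proof of Theorem 1

Multiply each nonzero block $J_{ij}$ by $\min\{1,\|K_{ij}\|/\|J_{ij}\|\}$. By Lemma 7 the change is $\approx0$. The new matrix, still called $J$, has bounded row sums and bounded column sums. By (T5), both relations in (12) hold with this one matrix.

By (T6), we may now replace the surrogates in (12) by $Y$ and $S$. Thus
$$\big(\bar f(S)-JG(S),\ g(S)-J^{\mathsf T}S\big)\approx\big(f(Y)-JY,\ \bar g(Y)-J^{\mathsf T}F(Y)\big).$$
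The left side is a function of $(U,S)$ with bounded blocks, and the right side is a function of $(U,Y)$. Lemma 6 enlarges $U$ so that both sides are approximately a function $(h,k)$ of $U$, again with bounded blocks. This proves (2) with $U$ in place of $M$.

By (T4), write $U=u(S,\Theta)$ with $\Theta$ independent of $(S,Y)$. Since $I(U;Y|\Theta)\ge I(U;Y)$,
$$H(U|Y,\Theta)\le I(U;S)-I(U;Y)+O(\log N)=I(U;S|Y)+O(\log N)=o(N).$$
Fix a value of $\Theta$ at which this conditional entropy, plus the two mean square errors in (2), is at most its average. The resulting function of $S$ is $M$.

Finally, log-probabilities are Lipschitz functions of the fields. Hence (3) follows from (1), (2) and (T2). $\square$

*Discussion.* The theorem splits the mutual information as
$$I(S;Y)=H(M)+I(S;Y|M)+o(N).$$
The first part can be written down by both parties, up to $o(N)$ nats. The second is carried by pair interactions. No third mechanism is possible under Assumption A.

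The theorem identifies the two conditional laws. It does not assert that the joint law given $M$ is close to $Q_M$ itself, and it gives no rate for the $o(N)$ terms. The proof uses positivity and finite alphabets throughout, so it does not cover erasure or Gaussian channels.

## 5. Application to Joint Source–Channel Coding

Consider a memoryless source with a full-support law $P_S$, a finite reproduction alphabet, and a finite distortion measure $d(s,\hat s)$. The channel $W(y|x)$ is memoryless, with finite alphabets and capacity $C$. We discard duplicate input letters and duplicate reproduction letters.

**Assumption B.** All entries of $W$ are positive, and $0<\lambda C<R(D_{\min})$, where $R$ is the rate–distortion function and $D_{\min}$ is the minimal distortion.

Let $D$ solve $R(D)=\lambda C$. A code consists of deterministic maps $X=X(S)$ and $\hat S=\hat S(Y)$. A sequence of codes is *optimal* if its expected distortion per letter tends to $D$.

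Call an input letter *active* if some capacity-achieving law uses it. Call a reproduction letter active if some optimal test channel at distortion $D$ uses it. By convexity, there are optimal input and reproduction laws $p^*$ and $q^*$ that use all the active letters.

The optimality conditions for $R(D)$ [21] give $\beta>0$, the negative slope of $R$ at $D$, and a positive function $z$, such that the backward test channel on active letters satisfies
$$B(s|\hat s)=\frac{P_S(s)e^{-\beta d(s,\hat s)}}{z(s)},\qquad R(D)=-\beta D-\sum_sP_S(s)\log z(s).\tag{13}$$

Define two finite sets of $\mathcal S\times\mathcal Y$ matrices.

- $\mathcal P_{\rm s}$ consists of the centered versions of $-\beta d(s,\hat s(y))$, over all maps $\hat s(\cdot)$ from $\mathcal Y$ to the active reproduction letters.
- $\mathcal P_{\rm c}$ consists of the centered versions of $\log W(y|x(s))$, over all maps $x(\cdot)$ from $\mathcal S$ to the active inputs.

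The elements of $\mathcal R=\mathcal P_{\rm s}\cap\mathcal P_{\rm c}$ are the *resonant couplings*. Constant maps show that $0\in\mathcal R$.

**Theorem 2.** *Under Assumption B, every optimal code sequence has a message $M=M(S)$ with $H(M|Y)=o(N)$, and $M$-dependent $h,k,J$, with the following properties.*

1. *Every block of $J$ belongs to $\mathcal R$, and every row and column has a bounded number of nonzero blocks.*
2. *For all but an expected $o(N)$ indices $j$, the input $X_j$ is the active letter $x$ for which the field of $W(\cdot|x)$ is nearest to $k_j+\sum_iJ_{ij}^{\mathsf T}S_i$.*
3. *For all but an expected $o(N)$ indices $i$, the reproduction $\hat S_i$ is the active letter $\hat s$ for which the field of $B(\cdot|\hat s)$ is nearest to $h_i+\sum_jJ_{ij}Y_j$.*

*Proof.* The usual converse gives $NR(D)-o(N)\le I(S;Y)\le nC$. It also shows that every limit point of the average input law achieves capacity, and that every limit point of the average law of $(S_i,\hat S_i)$ achieves $R(D)$. So inactive letters occur an expected $o(N)$ times.

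Take $F_i=B(\cdot|\hat S_i)$ and $G_j=W(\cdot|X_j)$, replacing inactive letters by fixed active ones. The second term in (1) is then $o(N)$. By (13), the first equals
$$I(S;Y)-NR(D)+o(N)=o(N).$$
Thus Assumption A holds.

Let $J$ be the matrix with bounded row and column sums from the start of Section 4.5. Given $(S,U)$, let $\eta_i$ be the conditional $L^2$ distance between the $i$th affine field in (12) and the finite set of fields of $B$. Then $\mathbb E\sum_i\eta_i=o(N)$.

Fix $j$, and fix the other letters of $Y^\circ$ so that the conditional distance is at most $\eta_i$. Every value of $Y_j^\circ$ then gives a field within $\eta_i/\sqrt\kappa$ of that finite set. After centering, this says that $\operatorname{dist}(J_{ij},\mathcal P_{\rm s})\le c\eta_i$. The distance is also at most $\|J_{ij}\|$, because $0\in\mathcal P_{\rm s}$. Hence
$$\mathbb E\sum_{ij}\operatorname{dist}(J_{ij},\mathcal P_{\rm s})^2\le c\,\mathbb E\sum_i\eta_i\sum_j\|J_{ij}\|=o(N).$$
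The mirror argument gives the same bound for $\mathcal P_{\rm c}$.

For two finite sets that intersect, the distance to the intersection is at most a constant times the sum of the distances to the sets. So rounding each block to a nearest point of $\mathcal R$ changes $J$ by $\approx0$. A block can round to a nonzero point only if its norm exceeds a fixed positive constant. This gives property 1.

Complete Section 4.5 with the rounded matrix to obtain (2). Distinct active letters have distinct fields, so Markov's inequality gives properties 2 and 3. $\square$

*Discussion.* As in [1], write $W(y|x)\propto e^{-\beta_C\mathcal E_C(x,y)}$. An edge of the graph requires
$$\beta\,d(s,\hat s(y))=\beta_C\,\mathcal E_C(x(s),y)+a(s)+b(y),\tag{14}$$
with a nonzero centered part. The interaction energy, in units of temperature, must be the same whether the source or the channel measures it. The inverse temperature of the source is the slope $\beta$.

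Each pair of maps in (14) allows at most one value of $\beta$. Hence, for fixed $d$ and $W$, we have $\mathcal R=\{0\}$ outside a finite set of slopes, whatever $P_S$ and $\lambda$ may be.

## 6. When Separation Is Necessary

Call an optimal code sequence *digital* if
$$H(X|Y)=o(N)\quad\text{and}\quad H(\hat S|X)=o(N).$$
In that case $H(X)=nC+o(N)$. The encoder compresses the source to one codeword at rate $C$, the receiver learns that codeword, and the reproduction depends only on it, all up to $o(N)$ nats. This is Shannon's separated architecture.

**Theorem 3.** *Under Assumption B, every optimal code sequence is digital if and only if $\mathcal R=\{0\}$. If $\mathcal R\ne\{0\}$, some optimal sequence has $\liminf H(X|Y)/N>0$.*

*Proof.* If $\mathcal R=\{0\}$, Theorem 2 and Fano's inequality give $H(X|M)+H(\hat S|M)=o(N)$. Therefore
$$H(X|Y)\le H(M|Y)+H(X|M)=o(N),\qquad H(\hat S|X)=H(\hat S|S)\le H(\hat S|M)=o(N).$$

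Conversely, let $\hat s(\cdot)$ and $x(\cdot)$ produce the same nonzero element of $\mathcal R$. Then $\log B(s|\hat s(y))-\log W(y|x(s))$ has the form $a(s)+b(y)$. So there is a positive law $Q$ on $\mathcal S\times\mathcal Y$ with
$$Q(s|y)=B(s|\hat s(y)),\qquad Q(y|s)=W(y|x(s)).$$
Let $I_Q$ be its mutual information. Let $Q_X$ and $Q_{\hat S}$ be the laws of $x(S)$ and $\hat s(Y)$ under $Q$. Since $x(\cdot)$ is nonconstant and $Q$ is positive,
$$\alpha:=H(Q_X)-I_Q=H_Q(x(S)|Y)>0 .$$

We use hybrid coding in the manner of [10], letting the message select the uncoded positions. Add a symbol $*$ to the reproduction and input alphabets, with $B(\cdot|*)=Q_S$ and $W(\cdot|*)=Q_Y$. For a small fixed $\epsilon>0$, define probability laws by
$$\tilde q(*)=\epsilon,\quad \tilde q(\hat s)=q^*(\hat s)-\epsilon Q_{\hat S}(\hat s),\qquad \tilde p(*)=\frac\epsilon\lambda,\quad\tilde p(x)=p^*(x)-\frac\epsilon\lambda Q_X(x).$$
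These preserve the source law and the channel output law. Comparing conditional entropies gives
$$I(\tilde q,B)=R(D)-\epsilon I_Q=\lambda I(\tilde p,W)=:R_0 .$$

Fix $\gamma>0$, and put $N'=\lfloor(1-\gamma)N\rfloor$ and $n'=\lfloor\lambda N'\rfloor$. Use $\lceil\exp\{N'R_0+\gamma nC/2\}\rceil$ messages. For each message, independently draw two words:

- a source word of length $N'$, uniform on a type within $O(1/N)$ of $\tilde q$;
- a channel word whose first $n'$ letters are uniform on a type within $O(1/N)$ of $\tilde p$, and whose remaining letters are i.i.d. with law $p^*$.

Choose the two types to contain the same number of stars.

By the covering lemma [22], with probability tending to one the encoder finds a source word whose joint type with the first $N'$ source letters tends to $\tilde q\times B$. It sends the corresponding channel word. The stars in that word are replaced, in order, by the values $x(S_i)$ at the starred source positions.

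The joint type of the starred channel word and the output tends to $\tilde p\times W$ on the first part, and to $p^*\times W$ on the second. Every other channel word is independent of the output. It passes this test with probability at most $\exp\{-N'R_0-\gamma nC+o(N)\}$. So the message is decoded with vanishing error probability. Fix a codebook for which all these failure probabilities vanish.

The decoder outputs the source word, with each star replaced by $\hat s(Y_j)$ from the matching channel position. On the first $N'$ positions, the joint type of reproduction and source tends to $q^*\times B$. The distortion is therefore at most $D+c\gamma+o(1)$.

It remains to bound $H(X|Y)$. Label each of the first $N'$ source positions by its letter in the source word, appending $x(S_i)$ if that letter is a star. The labels are determined by $X$ and the message. The message has entropy $o(N)$ given $X$, since it can be decoded from $Y$. The source is memoryless, so single-letterization and the limiting joint type give
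$$H(X)\ge I(S;\text{labels})-o(N)\ge N'\big[R_0+\epsilon H(Q_X)\big]-o(N)=N'\big[R(D)+\epsilon\alpha\big]-o(N).$$
Subtract $I(X;Y)\le nC$, and let $\gamma\to0$ slowly with $N$. The resulting sequence is optimal and satisfies $H(X|Y)\ge\epsilon\alpha N-o(N)$. $\square$

*Example 1.* Take the pair that opens [1]: a Bernoulli($q$) source and a binary symmetric channel with crossover probability $p\in(0,1/2)$. Use Hamming distortion, and assume $0<\lambda(\log2-h_2(p))<h_2(q)$, where $h_2$ is the binary entropy.

The backward test channel is binary symmetric with crossover probability $D$. The nonzero elements of $\mathcal P_{\rm s}$ have mixed difference $\pm2\log\frac{1-D}{D}$, and those of $\mathcal P_{\rm c}$ have mixed difference $\pm2\log\frac{1-p}{p}$. So a non-digital optimal sequence exists exactly when $D=p$. For an unbiased source this means $\lambda=1$. At every other bandwidth ratio in the stated range, every optimal code sequence is digital.

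*Example 2.* Keep the binary source and Hamming distortion, but use a positive $r$-ary symmetric channel with $r\ge3$. In any element of $\mathcal P_{\rm s}$, the difference of the two rows takes at most two values. In any nonzero element of $\mathcal P_{\rm c}$, it takes three. Hence $\mathcal R=\{0\}$, and separation is necessary at every bandwidth ratio satisfying Assumption B.
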